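\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,stmaryrd,bm,geometry,enumitem}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}

\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\intent}[1]{\llbracket #1\rrbracket}
\newcommand{\Fca}{\mathcal F}
\newcommand{\Gca}{\mathcal G}
\newcommand{\B}{\mathbb B}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\ens}[1]{\left\{#1\right\}}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
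\newcommand{\ind}[1]{\mathbf 1_{#1}}
\newcommand{\gi}{\bm i}
\newcommand{\gj}{\bm j}
\newcommand{\gn}{\bm n}
\newcommand{\gT}{\bm T}
\newcommand{\un}{\bm 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\inc}{\operatorname{Inc}}
\newcommand{\dec}{\operatorname{dec}}

\title{Good-$\lambda$ inequalities for orthomartingales and degenerate $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove good-$\lambda$ inequalities between the maximum and the square function of a martingale with $m$ parameters, for arbitrary commuting filtrations and with the optimal decay exponent $2/m$. They have a threshold with no one-parameter counterpart. They hold when the ratio of the two levels exceeds $2^m-1$ for the maximum and $\sqrt m$ for the square function, and they are false below these values, already for dyadic martingales. The main tool is a substitute for stopping times. We give applications to degenerate $U$-statistics and to ratio inequalities.
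\end{abstract}

\section{Good-$\lambda$ inequalities for orthomartingales}

\subsection{Definition of orthomartingales}

Let $(\Omega,\Fca,\PP)$ be a probability space and let $m,N\geq1$ be integers. We write $\intent{a,b}$ for the set of integers between $a$ and $b$. For $k\in\intent{1,m}$, let $(\Fca^{(k)}_l)_{l=0}^N$ be a filtration containing the null sets, with conditional expectations $\EE^{(k)}_l$. We assume that the filtrations commute:
\[
\EE^{(k)}_l\EE^{(k')}_{l'}=\EE^{(k')}_{l'}\EE^{(k)}_l\quad\text{for all }k,k',l,l'.
\]
For $\gi\in\intent{0,N}^m$, the operator $\EE_{\gi}=\prod_k\EE^{(k)}_{i_k}$ is then the conditional expectation given $\Fca_{\gi}=\bigcap_k\Fca^{(k)}_{i_k}$. Multi-indices are ordered coordinatewise, $\un=(1,\dots,1)$, and $\bm e_K$ is the indicator vector of $K\subset\intent{1,m}$.

\begin{Definition}
Let $(D_{\gi})_{\gi\in\intent{1,N}^m}$ be square integrable random variables with values in a real separable Banach space $\B$. They are orthomartingale differences if $D_{\gi}$ is $\Fca_{\gi}$-measurable and $\EE^{(k)}_{i_k-1}D_{\gi}=0$ for all $\gi$ and $k$. The associated orthomartingale is $f_{\gn}=\sum_{\un\leq\gi\leq\gn}D_{\gi}$, $\gn\in\intent{0,N}^m$.
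\end{Definition}

We will compare the quantities
\begin{equation}\label{eq:MS}
M=\max_{\gn}\norm{f_{\gn}},\qquad S^2=\sum_{\gi}\norm{D_{\gi}}^2,\qquad
\Sigma^2=\sum_{\gi}\prod_{k=1}^m\pr{\Id+\EE^{(k)}_{i_k-1}}\norm{D_{\gi}}^2 .
\end{equation}
For $m=1$, $\Sigma^2$ is the sum of the squares and of the conditional variances, as in \citet{BT08} and \citet{FGL15}.

Two examples should be kept in mind. Let $(\xi^{(k)}_u)_{u\geq1}$, $k\in\intent{1,m}$, be independent copies of an i.i.d.\ sequence $(\xi_u)_{u\geq1}$. Let $\Fca^{(k)}_l$ be generated by $\xi^{(k)}_1,\dots,\xi^{(k)}_l$ and the other $m-1$ sequences.
\begin{itemize}
\item A decoupled degenerate $U$-statistic of order $m$ is an orthomartingale for these filtrations (see Subsection~\ref{sub:U}).
\item When the $\xi^{(k)}_u$ are symmetric signs, the orthomartingales are called dyadic. They are the rectangular partial sums of multiple Haar series. In this case $\norm{D_{\gi}}$ is $\Fca_{\gi-\un}$-measurable, hence $\Sigma=2^{m/2}S$.
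\end{itemize}

\citet{Gir24a} bounded the tail at $x$ of the maximum of a Hilbert-valued degenerate $U$-statistic by a multiple of $\exp(-(x/y)^{2/m})$ plus an integrated tail of $S$ beyond a multiple of $y$. The exponential term takes no account of how rare the large values of the statistic already are. For martingales with one parameter, one can multiply it by a tail of $M$ itself. This is the good-$\lambda$ inequality of \citet{BG70} and \citet{Bur73}. For dyadic martingales, in the sharp form due to \citet{CWW85}, it says that for every $\beta>1$,
\begin{equation}\label{eq:classical}
\PP\pr{M>\beta\lambda,\ S\leq\eps\lambda}\leq\delta(\eps)\,\PP\pr{M>\lambda},
\end{equation}
with $\delta(\eps)=A\exp(-c(\beta-1)^2/\eps^2)$. A similar bound holds with $M$ and $S$ exchanged; see \citet{BM99}.

The proof of \eqref{eq:classical} restarts the martingale when it first exceeds $\lambda$. For $m\geq2$ there is no first such index, and the theory has been built on weaker substitutes. \citet{GS79} for the bidisc and \citet{Bro80} for regular two-parameter martingales used inequalities of Fefferman--Stein type,
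\begin{equation}\label{eq:FS}
\PP(S>\lambda)\leq C\lambda^{-2}\E{\min\ens{M,\lambda}^2}.
\end{equation}
For further work in this direction, see \citet{Mer85}, \citet{Rey25} and \citet{Che26}. These bounds compare the two marginal laws, whereas \eqref{eq:classical} concerns the joint law. \citet{Pip86a} proved that a two-parameter dyadic martingale is exponentially integrable when $S$ is bounded on the whole space. Without regularity, \citet{Rze25} showed that $\EE M\leq C\,\EE S$ for $m=2$. The deviation inequalities for orthomartingales of \citet{Gir23,Gir24b} treat one coordinate at a time, and their right hand side contains no tail of $M$.

We know of no proof or disproof of \eqref{eq:classical} for $m\geq2$, with any function $\delta$ tending to $0$ at $0$. We show that the answer depends on $\beta$. For instance, with two parameters, \eqref{eq:classical} is false for the customary value $\beta=2$ and true for every $\beta>3$.

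\subsection{Exponential good-$\lambda$ inequalities}

We say that $\B$ is $2$-smooth with constant $\kappa\geq1$ if for each $u\in\B$ there is a continuous linear form $\scal u\cdot$ such that
\begin{equation}\label{eq:smooth}
\norm{u+v}^2\leq\norm u^2+2\scal uv+\kappa^2\norm v^2,\qquad v\in\B.
\end{equation}
By convexity, $2\scal uv$ is then the derivative of $s\mapsto\norm{u+sv}^2$ at $0$. Hence $\scal\cdot\cdot$ is measurable, $\scal uu=\norm u^2$ and $\abs{\scal uv}\leq\norm u\norm v$. A Hilbert space satisfies \eqref{eq:smooth} with its inner product and $\kappa=1$.

\begin{Theorem}\label{thm:M}
Let $m\geq1$ and $\kappa\geq1$. There exist $c_m>0$, depending only on $m$, and $A=A(m,\kappa)$ such that the following holds. For every orthomartingale with values in a $2$-smooth space with constant $\kappa$, every $\lambda\geq0$ and all $x,y>0$,
\begin{equation}\label{eq:thmM}
\PP\pr{M>(2^m-1)\lambda+x,\ \Sigma\leq y}\leq A\exp\pr{-c_m\pr{\frac xy}^{2/m}}\PP\pr{M>\lambda}.
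\end{equation}
\end{Theorem}

In the converse direction, $M$ is replaced by a predictable bound, as is usual for $m=1$.

\begin{Theorem}\label{thm:S}
Let $m\geq1$. There exist $c_m>0$ and $A$, depending only on $m$, such that the following holds. Let $(f_{\gn})$ be a Hilbert-valued orthomartingale. Suppose that $\norm{f_{\gi}}\leq w_{\gi}$ for $\gi\in\intent{1,N}^m$, where $w_{\gi}$ is $\Fca_{\gi-\un}$-measurable, and let $W=\max_{\gi}w_{\gi}$. Then for every $\lambda\geq0$ and all $x,y>0$,
\begin{equation}\label{eq:thmS}
\PP\pr{S^2>m\lambda^2+x^2,\ W\leq y}\leq A\exp\pr{-c_m\pr{\frac xy}^{2/m}}\PP\pr{S>\lambda}.
\end{equation}
\end{Theorem}

From now on we use common constants $A$ and $c_m$ for the two theorems. In the dyadic case, $\Sigma$ and $W$ can be replaced by $S$ and $M$. This case also shows that $2^m-1$, $m$ and $2/m$ are all optimal.

\begin{Theorem}\label{thm:dyadic}
Let $m\geq2$.
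\begin{enumerate}[label=(\roman*)]
\item Every Hilbert-valued dyadic orthomartingale satisfies, for all $\lambda,\eps>0$,
\begin{align*}
\PP\pr{M>\beta\lambda,\ S\leq\eps\lambda}&\leq Ae^{-\frac{c_m}2\pr{(\beta-2^m+1)/\eps}^{2/m}}\PP\pr{M>\lambda}&&\text{if }\beta>2^m-1,\\
\PP\pr{S>\beta\lambda,\ M\leq\eps\lambda}&\leq Ae^{-\frac{c_m}9\pr{(\beta^2-m)/\eps^2}^{1/m}}\PP\pr{S>\lambda}&&\text{if }\beta>\sqrt m.
\end{align*}
\item Let $1\leq\beta<2^m-1$. There is $\gamma=\gamma(\beta,m)>0$ such that for every $\eps>0$, some real dyadic orthomartingale satisfies $S\leq\eps$ everywhere and $\PP(M>\beta)\geq\gamma\,\PP(M>1)>0$.
\item For every $\eps>0$, some real dyadic orthomartingale satisfies $M\leq\eps$ everywhere and $\PP(S=\sqrt m)=\PP(S>1)>0$.
\item Whatever the value of $\beta$, the power $\eps^{-2/m}$ in (i) cannot be replaced by a higher power of $1/\eps$.
\end{enumerate}
\end{Theorem}

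Some remarks are in order. The constants do not depend on $N$ or on the filtrations, and no regularity is assumed. For general filtrations, one cannot use $S$ in place of $\Sigma$, or $M$ in place of $W$, even when $m=1$. Indeed, rare large jumps allow a martingale to follow any prescribed path with probability close to one.

The thresholds have a simple origin. Let $T_k$ be the first value of the $k$-th coordinate for which the level $\lambda$ is exceeded, the other coordinates being free. The sum of the $D_{\gi}$ over the box between $\gT=(T_1,\dots,T_m)$ and $\gn$ differs from $f_{\gn}$ by $2^m-1$ corner terms, each of norm at most $\lambda$. Similarly, the indices which are not above $\gT$ lie in $m$ slabs, each of which contributes at most $\lambda^2$ to $S^2$. The difficulty is that $\gT$ is not a stopping point, because each $T_k$ depends on the whole future in the other directions. Lemma~\ref{lem:stop} overcomes this.

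We do not decide the endpoint cases $\beta=2^m-1$ and $\beta=\sqrt m$, and we do not treat the analogous question for harmonic functions on the polydisc.

\section{Applications}

\subsection{Degenerate $U$-statistics}\label{sub:U}

We use the notation of \citet{Gir24a}. Let $\inc^m_n$ be the set of $\gi$ such that $1\leq i_1<\dots<i_m\leq n$, and let $\xi_{\gi}=(\xi_{i_1},\dots,\xi_{i_m})$ and $\xi^{\dec}_{\gi}=(\xi^{(1)}_{i_1},\dots,\xi^{(m)}_{i_m})$. A kernel $h_{\gi}$ is degenerate if its integral in any one variable, with respect to the law of $\xi_1$, vanishes almost surely. Define
\[
U^*=\max_{\gn\in\intent{1,N}^m}\Big\lVert\sum_{\gi\in\inc^m_N,\ \gi\leq\gn}h_{\gi}(\xi^{\dec}_{\gi})\Big\rVert,\qquad
V^2=\sum_{\gi\in\inc^m_N}\norm{h_{\gi}(\xi^{\dec}_{\gi})}^2 .
\]

\begin{Corollary}\label{cor:U}
Let the $h_{\gi}$ be square integrable degenerate kernels with values in a $2$-smooth space with constant $\kappa$. There is $C_m>0$, depending only on $m$, such that for $\lambda\geq0$ and $x,y>0$,
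\begin{multline}\label{eq:U}
\PP\pr{U^*>(2^m-1)\lambda+x}\leq A\exp\pr{-\pr{\frac xy}^{2/m}}\PP\pr{U^*>\lambda}\\
+2^{m+1}\int_1^\infty u\,\PP\pr{V>C_myu}du .
\end{multline}
\end{Corollary}

The inequality of \citet{dlPMS95}, applied in $\B^N$ with the maximum norm as in Corollary~B.2 of \citet{Gir24a}, gives a constant $K_m$ such that
\[
\PP\Big(\max_{m\leq n\leq N}\Big\lVert\sum_{\gi\in\inc^m_n}h_{\gi}(\xi_{\gi})\Big\rVert>x\Big)\leq K_m\PP\pr{K_mU^*>x}.
\]
The main theorem of \citet{Gir24a} therefore follows from the case $\lambda=0$ of \eqref{eq:U}. We obtain it without the factor $(1+\log u)^{m(m+1)/2-1}$ in the integral, and in $2$-smooth spaces. For $\lambda>0$, inequality \eqref{eq:U} shows in addition that the tail of $U^*$ drops by an exponential factor from each level to a fixed multiple of it, until it meets the integrated tail of $V$.

\subsection{Moment and ratio inequalities}

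For harmonic functions with one parameter, moments of the ratio of the maximal function and the square function were estimated by \citet{FGSS82} and \citet{MU86}. Such estimates need information on the joint law, which is now available.

\begin{Corollary}\label{cor:ratio}
Let $(X,Y)$ be the pair $(M,\Sigma)$ of Theorem~\ref{thm:M} or the pair $(S,W)$ of Theorem~\ref{thm:S}. Let $\Phi\colon[0,\infty)\to[0,\infty)$ be continuous and non-decreasing, with $\Phi(0)=0$ and $\Phi(2t)\leq L\Phi(t)$ for some $L\geq1$ and all $t$. Then
\begin{equation}\label{eq:Phi}
\E{\Phi(X)}\leq C(m,\kappa,L)\,\E{\Phi\pr{\min\ens{X,Y}}}.
\end{equation}
Moreover, there is $b_m>0$, depending only on $m$, such that for every $p>0$,
\begin{equation}\label{eq:ratio}
\E{X^p\exp\pr{b_m\pr{X/Y}^{2/m}}\ind{\ens{X>0}}}\leq C(m,\kappa,p)\,\E{\min\ens{X,Y}^p}.
\end{equation}
\end{Corollary}

In the dyadic case, the choice $\Phi(t)=\min\ens{t,\lambda}^2$ gives back \eqref{eq:FS} and its converse.

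\section{Proofs}

Both main theorems are proved in two steps. Lemma~\ref{lem:stop} shows that, with high relative probability, the indices above $\gT$ lie in an adapted region which is carried by a small event $B$. We then prove exponential inequalities with the factor $\PP(B)$ for the part of the orthomartingale lying in this region. The first step loses a power and the second gains an exponential.

Inclusions between events are understood up to null sets. If $K\subset\intent{1,m}$ and $\gi\in\intent{0,N}^K$, we form $\EE_{\gi}$ and $\Fca_{\gi}$ from the filtrations indexed by $K$. For $K=\emptyset$ they are $\Id$ and $\Fca$. For an event $B$, let
\[
B[\gi]=\ens{\EE_{\gi}\ind B=1}.
\]
This is the largest element of $\Fca_{\gi}$ contained in $B$. Hence it grows when a coordinate of $\gi$ is increased or removed. For a random index $\gT$, let $B[\gT]=\bigcup_{\gi}(\ens{\gT=\gi}\cap B[\gi])$. Stopping times take values in $\intent{0,N}\cup\ens\infty$, and $\ens{\gT<\infty}$ is the event that all coordinates of $\gT$ are finite.

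\subsection{A substitute for stopping times}

The next lemma is in the spirit of the covering lemmas for rectangles of \citet{Jou86} and \citet{Pip86b}, which also enlarge a set in one direction at a time.

\begin{Lemma}\label{lem:stop}
For each $m\geq1$ there is $a_m\geq0$ with the following property. Let $O$ be an event. For $k\in\intent{1,m}$, let $T_k$ be a stopping time of $(\Fca^{(k)}_l)_l$ such that $\ens{T_k<\infty}\subset O$. Then for each $\delta\in(0,1/2]$ there is an event $B$ such that
\[
\PP(B)\leq\delta^{-a_m}\PP(O)\qquad\text{and}\qquad\PP\pr{\ens{\gT<\infty}\setminus B[\gT]}\leq\delta\,\PP(O).
\]
\end{Lemma}

\begin{proof}
For $m=1$, take $B=O$ and $a_1=0$. Let $m\geq2$, assume the lemma for $m-1$, and put $\eta=\delta/m$. For $k<m$, define
\[
T'_k=\inf\Big\{j:\max_l\EE^{(m)}_l\ind{\ens{T_k\leq j}}\geq\eta\Big\},\qquad
O'=\Big\{\max_l\EE^{(m)}_l\ind O\geq\eta\Big\}.
\]
By commutation, $\EE^{(m)}_l\ind{\ens{T_k\leq j}}$ is $\Fca^{(k)}_j$-measurable. Hence $T'_k$ is a stopping time of the $k$-th filtration. Moreover $\ens{T'_k<\infty}\subset O'$, and $\PP(O')\leq\PP(O)/\eta$ by Doob's inequality.

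We compare $T'_k$ with $T_k$ through a conditional quantile. On $\ens{T_m=l}$, where $l\leq N$, let
\[
R_k=\inf\big\{j:\EE^{(m)}_l\ind{\ens{T_k\leq j}}\geq\eta\big\}.
\]
Then $T'_k\leq R_k$. For $r\in\intent{0,N}\cup\ens\infty$, the event $\ens{T_m=l,R_k=r}$ belongs to $\Fca^{(m)}_l$, and on it $\EE^{(m)}_l\ind{\ens{T_k<r}}<\eta$. Summing over $l$ and $r$, we get
\begin{equation}\label{eq:rank}
\PP\pr{T_m<\infty,\ T_k<R_k}\leq\eta\,\PP(O).
\end{equation}

Apply the induction assumption to $O'$ and $\gT'=(T'_k)_{k<m}$, with $\eta^2/2$ in place of $\delta$. It gives an event $B'$ such that, with $Z=\ens{\gT'<\infty}\setminus B'[\gT']$,
\[
\PP(B')\leq(2/\eta^2)^{a_{m-1}}\eta^{-1}\PP(O),\qquad\PP(Z)\leq\eta\,\PP(O)/2 .
\]
Define
\[
B=\Big\{\max_{\gi\in\intent{0,N}^m}\EE_{\gi}\ind{B'}\geq1/2\Big\}.
\]
Doob's $\mathbb L^2$ inequality, used in each direction, gives $\PP(B)\leq4^{m+1}\PP(B')$. Since $\delta\leq1/2$, this is at most $\delta^{-a_m}\PP(O)$ for a suitable $a_m$.

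Fix $l\leq N$ and $\bm r\in\intent{0,N}^{m-1}$. The event $H=\ens{T_m=l,\ \bm R=\bm r}$ belongs to $\Fca^{(m)}_l$. On $H$ we have $\gT'\leq\bm r$, hence $H\setminus Z\subset B'[\bm r]$. Therefore $\EE_{\bm r}\ind{B'}\geq\ind H(1-\ind Z)$. Applying $\EE^{(m)}_l$, we obtain
\[
\EE_{(\bm r,l)}\ind{B'}\geq\ind H\pr{1-\EE^{(m)}_l\ind Z}.
\]
The event $\{\EE_{(\bm r,l)}\ind{B'}\geq1/2\}$ belongs to $\Fca_{(\bm r,l)}$ and is contained in $B$. Consequently,
\[
H\cap\big\{\EE^{(m)}_l\ind Z\leq1/2\big\}\subset B[(\bm r,l)].
\]
It follows that a point of $\ens{\gT<\infty}$ lies in $B[\gT]$, unless $T_k<R_k$ for some $k<m$, or $\EE^{(m)}_l\ind Z>1/2$ for $l=T_m$. By \eqref{eq:rank}, the first exception has probability at most $(m-1)\eta\,\PP(O)$. The second has probability at most $2\sum_l\PP(\ens{T_m=l}\cap Z)\leq\eta\,\PP(O)$. The total is $\delta\,\PP(O)$.
\end{proof}

We will use the lemma in the following form. Let $E\subset\ens{\gT<\infty}$ and $s,L>0$. Suppose that $\PP(E\cap B[\gT])\leq Le^{-s}\PP(B)$ for every event $B$. The choice $\delta=\frac12e^{-s/(a_m+1)}$ then gives
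\begin{equation}\label{eq:transfer}
\PP(E)\leq\pr{\delta+Le^{-s}\delta^{-a_m}}\PP(O)\leq(1+2^{a_m}L)\,e^{-s/(a_m+1)}\,\PP(O).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:M}}

Following \citet{Pip86a} and \citet{Gir24a}, we view a square function in one direction as the norm of a martingale in the remaining ones. Our square functions contain conditional expectations, so it is convenient to keep only the products $\scal\cdot\cdot$ and forget the underlying space.

Fix $\kappa\geq1$ and an event $B$. An \emph{array of order $m$} is a family $\Gamma=(\Gamma(I,J))_{I,J\subset\intent{1,N}^m}$ of integrable real random variables with the following properties.
\begin{enumerate}[label=(A\arabic*)]
\item $\Gamma(I,J)$ is additive in $J$, and $\abs I_\Gamma^2:=\Gamma(I,I)\geq0$. Moreover $\abs{\Gamma(I,J)}\leq\abs I_\Gamma\abs J_\Gamma$, and for disjoint $I$ and $J$,
\[
\abs{I\cup J}_\Gamma^2\leq\abs I_\Gamma^2+2\Gamma(I,J)+\kappa^2\abs J_\Gamma^2 .
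\]
\item Let $I\subset\ens{\gi:i_k\leq l}$. If $J\subset\ens{\gi:i_k\leq l}$, then $\Gamma(I,J)$ is $\Fca^{(k)}_l$-measurable. If $J\subset\ens{\gi:i_k>l}$, then $\EE^{(k)}_l\Gamma(I,J)=0$.
\item $\abs{\ens{\gi}}_\Gamma=0$ outside $B[\gi-\un]$.
\end{enumerate}
By (A1), $\abs I_\Gamma\leq\sum_{\gi\in I}\abs{\ens{\gi}}_\Gamma$. In particular $\Gamma$ vanishes outside $B$. Call \emph{rectangle} a set $\ens{\gi:\un\leq\gi\leq\gn}$, and put
\[
M(\Gamma)=\max_{R\text{ rectangle}}\abs R_\Gamma,\qquad
\Sigma(\Gamma)^2=\sum_{\gi}\prod_{k=1}^m\pr{\Id+\EE^{(k)}_{i_k-1}}\abs{\ens{\gi}}_\Gamma^2 .
\]
For $m=0$, the index set is a single point and $M(\Gamma)=\Sigma(\Gamma)$.

\begin{Proposition}\label{prop:localM}
For every array $\Gamma$ of order $m\geq0$, every $t\geq\kappa$ and every $y>0$,
\[
\PP\pr{M(\Gamma)>(4t)^my,\ \Sigma(\Gamma)\leq y}\leq(2^{m+1}-2)\,e^{-t^2/2}\,\PP(B).
\]
\end{Proposition}

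\begin{proof}
For $m=0$ the event is empty. Let $m\geq1$ and assume the result for $m-1$. Define
\begin{align*}
\Gamma_1(I,J)&=\sum_{l=1}^N\pr{\Id+\EE^{(m)}_{l-1}}\Gamma\pr{I\times\ens l,J\times\ens l},\\
\Gamma_2(I,J)&=\Gamma\pr{I\times\intent{1,N},J\times\intent{1,N}},\\
\Gamma_3(I,J)&=\sum_{\gj\in\intent{1,N}^{m-1}}\ \prod_{k<m}\pr{\Id+\EE^{(k)}_{j_k-1}}\Gamma\pr{\ens{\gj}\times I,\ens{\gj}\times J}.
\end{align*}
Then $\Gamma_1$ and $\Gamma_2$ are arrays of order $m-1$ for the first $m-1$ filtrations, and $\Gamma_3$ is an array of order one for the last filtration. Indeed, (A1) is preserved by sums and conditional expectations, by the Cauchy--Schwarz inequality. Property (A2) follows from commutation. For (A3), the indicator of $B[(\gj-\un,l-1)]$ can be pulled out of all the conditional expectations involved, and this event is contained in $B[\gj-\un]$ and in $\{\EE^{(m)}_{l-1}\ind B=1\}$. From the definitions,
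\begin{equation}\label{eq:relations}
\Sigma(\Gamma_1)=\Sigma(\Gamma_3)=\Sigma(\Gamma),\qquad\Sigma(\Gamma_2)=\abs{\intent{1,N}}_{\Gamma_3}\leq M(\Gamma_3).
\end{equation}
Write $q=e^{-t^2/2}\PP(B)$ and $z=(4t)^{m-1}y$.

\medskip\noindent\emph{Step 1.} We show that
\begin{equation}\label{eq:step1}
\PP\pr{M(\Gamma_3)>3ty,\ \Sigma(\Gamma_3)\leq y}\leq q.
\end{equation}
Let $Q_l=\abs{\intent{1,l}}_{\Gamma_3}$, and let $\sigma$ and $\rho$ be the first indices $l$ for which $Q_l>3ty$ and $Q_l>0$ respectively. By (A2),
\[
d_l=\ind{\ens{l\leq\sigma}}\Gamma_3\pr{\intent{1,l-1},\ens l}
\]
is a martingale difference sequence. By (A1), $d_l=0$ for $l\leq\rho$ and $\abs{d_l}\leq3ty\abs{\ens l}_{\Gamma_3}$. On the event in \eqref{eq:step1}, we thus have $\sum_l(d_l^2+\EE^{(m)}_{l-1}d_l^2)\leq(3ty^2)^2$. On the same event, (A1) gives
\[
9t^2y^2<Q_\sigma^2\leq2\sum_ld_l+\kappa^2y^2 ,
\]
hence $\sum_ld_l>t\cdot3ty^2$ because $\kappa\leq t$. Since $\ens{\rho<\infty}\subset B$, Lemma~\ref{lem:exp} gives \eqref{eq:step1}.

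\medskip\noindent\emph{Step 2.} We show that
\begin{equation}\label{eq:step2}
\PP\pr{M(\Gamma)>4tz,\ M(\Gamma_1)\leq z,\ M(\Gamma_2)\leq3tz}\leq q.
\end{equation}
Let $\tau$ be the first $l$ such that $\abs{R\times\intent{1,l}}_\Gamma>4tz$ for some rectangle $R\subset\intent{1,N}^{m-1}$. If $\tau<\infty$, let $R$ be the first such rectangle in a fixed enumeration, and let $I=R\times\intent{1,\tau}$. On $\ens{\tau<l}$, the objects $R$, $I$ and $\abs I_\Gamma$ are $\Fca^{(m)}_{l-1}$-measurable. By (A2),
\[
d_l=-\ind{\ens{\tau<l}}\,\Gamma\pr{I,R\times\ens l}/\abs I_\Gamma
\]
is a martingale difference sequence, and $\abs{d_l}\leq\ind{\ens{\tau<l}}\abs{R\times\ens l}_\Gamma$. On the event in \eqref{eq:step2}, we have $\sum_l(d_l^2+\EE^{(m)}_{l-1}d_l^2)\leq\abs R_{\Gamma_1}^2\leq z^2$ and
\[
\sum_ld_l=\abs I_\Gamma-\frac{\Gamma\pr{I,R\times\intent{1,N}}}{\abs I_\Gamma}\geq\abs I_\Gamma-\abs R_{\Gamma_2}>tz .
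\]
Since $\ens{\tau<\infty}\subset B$, Lemma~\ref{lem:exp} with $\rho=\tau$ gives \eqref{eq:step2}.

\medskip\noindent\emph{Step 3.} By the induction assumption, each of the events
\[
\ens{M(\Gamma_1)>z,\ \Sigma(\Gamma_1)\leq y},\qquad\ens{M(\Gamma_2)>3tz,\ \Sigma(\Gamma_2)\leq3ty}
\]
has probability at most $(2^m-2)q$. By \eqref{eq:relations}, these two events and those in \eqref{eq:step1} and \eqref{eq:step2} cover $\ens{M(\Gamma)>4tz,\ \Sigma(\Gamma)\leq y}$. The four bounds add up to $(2^{m+1}-2)q$.
\end{proof}

We now prove Theorem~\ref{thm:M}. Let $E$ be the event on the left hand side of \eqref{eq:thmM}, let $O=\ens{M>\lambda}$, and define $t$ by $x=(9t)^my$. Since $E\subset O$, the case $t<\kappa$ is settled by taking $A$ large. Assume that $t\geq\kappa$, and let
\[
T_k=\inf\Big\{l:\max_{\gn:\,n_k\leq l}\norm{f_{\gn}}>\lambda\Big\}.
\]
This is a stopping time of the $k$-th filtration, with $T_k\geq1$ and $\ens{T_k<\infty}=O$.

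On $E$, choose $\gn$ such that $\norm{f_{\gn}}>(2^m-1)\lambda+x$. Then $\gn\geq\gT$. By inclusion--exclusion, $\sum_{\gT\leq\gi\leq\gn}D_{\gi}-f_{\gn}$ is a signed sum of $2^m-1$ terms $f_{\gn'}$, where $n'_k=T_k-1$ for at least one $k$. Each of them has norm at most $\lambda$. Hence
\begin{equation}\label{eq:box}
\Big\lVert\sum_{\gT\leq\gi\leq\gn}D_{\gi}\Big\rVert>x .
\end{equation}

Let $B$ be any event. For $K\subset\intent{1,m}$, put $D^K_{\gi}=D_{\gi}\ind{B[\gi-\bm e_K]}$. For $I,J\subset\intent{1,N}^K$, define
\[
\Gamma_K(I,J)=\sum_{\gj\in\intent{1,N}^{K^c}}\Big\langle\sum_{\gi\in I\times\ens{\gj}}D^K_{\gi},\sum_{\gi\in J\times\ens{\gj}}D^K_{\gi}\Big\rangle .
\]
For $k\in K$, the event $B[\gi-\bm e_K]$ belongs to $\Fca^{(k)}_{i_k-1}$, so $\EE^{(k)}_{i_k-1}D^K_{\gi}=0$. Together with \eqref{eq:smooth}, this shows that $\Gamma_K$ is an array of order $\abs K$ for the filtrations indexed by $K$. Clearly $\Sigma(\Gamma_K)\leq\Sigma$.

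Split the sum in \eqref{eq:box} according to the set $K=\ens{k:i_k>T_k}$. For such an index, $\gi-\bm e_K\geq\gT$, hence $D_{\gi}=D^K_{\gi}$ on $B[\gT]$. In the part corresponding to $K$, the coordinates outside $K$ are fixed and the others range over a box. By inclusion--exclusion, this part has norm at most $2^{\abs K}M(\Gamma_K)$. Thus on $E\cap B[\gT]$,
\[
\sum_K2^{\abs K}M(\Gamma_K)>x\geq(1+8t)^my=\sum_K2^{\abs K}(4t)^{\abs K}y .
\]
So $M(\Gamma_K)>(4t)^{\abs K}y$ for some $K$, and Proposition~\ref{prop:localM} gives
\[
\PP(E\cap B[\gT])\leq2\cdot3^me^{-t^2/2}\PP(B).
\]
We conclude by \eqref{eq:transfer} with $s=t^2/2=(x/y)^{2/m}/162$. \qed

\subsection{Proof of Theorem~\ref{thm:S}}

For $p=2$, the next estimate is of the type introduced by \citet{Mer85} and adapted to martingales by \citet{Rey25}. The exponent $2/m$ will come from the growth of the constant as $p\to1$.

\begin{Proposition}\label{prop:Merry}
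Let $(f_{\gn})$ be a Hilbert-valued orthomartingale with $m\geq0$ parameters, let $1<p\leq2$, and let $g\geq0$ be a bounded random variable. Suppose that $\norm{f_{\gi}}\leq y$ on $\ens{\EE_{\gi-\un}g>0}$ for each $\gi\in\intent{1,N}^m$. Then
\[
\sum_{\gi}\E{\norm{D_{\gi}}^2\pr{\EE_{\gi}g}^p}\leq\pr{\frac{66}{p-1}}^my^2\,\E{g^p}.
\]
\end{Proposition}

\begin{proof}
For $m=0$ there is a single random variable, of norm at most $y$ on $\ens{g>0}$, and the claim is clear. Let $m\geq1$ and assume the result for $m-1$.

For $a,b\geq0$, let $\varphi(a,b)=\abs{a-b}^{2/p}(a+b)^{1-2/p}$, with $\varphi(0,0)=0$. Since $2/p\geq1$, the function $\varphi$ is convex, and $\varphi(a,b)\leq a+b$. We have
\begin{equation}\label{eq:phi}
\frac12\pr{b^{p/2}-a^{p/2}}^2\leq\varphi(a,b)^p\leq\frac2{p-1}\pr{b^p-a^p-pa^{p-1}(b-a)}.
\end{equation}
For the first inequality, assume $a\leq b$ and $b>0$. Then $b^{p/2}-a^{p/2}\leq b^{p/2-1}(b-a)$ and $b^{p-2}\leq2(a+b)^{p-2}$. The second inequality follows from Taylor's formula.

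Let $g_l=\EE^{(m)}_lg$ and $v_l=\varphi(g_{l-1},g_l)$. By the second inequality in \eqref{eq:phi},
\begin{equation}\label{eq:sumv}
\sum_{l=1}^N\E{v_l^p}\leq\frac2{p-1}\E{g^p}.
\end{equation}
For $\gj\in\intent{1,N}^{m-1}$, let $u_{\gj,l}=\sum_{l'\leq l}D_{(\gj,l')}$. We apply Lemma~\ref{lem:parts} to the martingales $(u_{\gj,l})_l$ and $(\EE_{\gj}g_l)_l$. By \eqref{eq:phi} and Jensen's inequality,
\[
\big((\EE_{\gj}g_l)^{p/2}-(\EE_{\gj}g_{l-1})^{p/2}\big)^2\leq2\pr{\EE_{\gj}v_l}^p .
\]
Summing over $\gj$, we obtain
\begin{multline}\label{eq:Merry_step}
\sum_{\gi}\E{\norm{D_{\gi}}^2\pr{\EE_{\gi}g}^p}\leq2\sum_{\gj}\E{\norm{u_{\gj,N}}^2\pr{\EE_{\gj}g_N}^p}\\
+\sum_{l=1}^N\sum_{\gj}\E{\pr{28\norm{u_{\gj,l-1}}^2+4\norm{u_{\gj,l}}^2}\pr{\EE_{\gj}v_l}^p}.
\end{multline}

For fixed $l$, the $u_{\gj,l}$ are the differences of the orthomartingale $(f_{(\gj,l)})_{\gj}$, which has $m-1$ parameters. Let us check that the induction assumption applies to each term. Put $H=\{\EE_{(\gj-\un,l-1)}g>0\}$. Outside $H$, the random variables $\EE_{\gj-\un}g_{l-1}$ and $\EE_{\gj-\un}g_l$ vanish, hence so does $\EE_{\gj-\un}v_l$. On $H$, we have $\lVert f_{(\gj,l)}\rVert\leq y$ by assumption. We also have $\lVert f_{(\gj,l-1)}\rVert\leq y$ on $H$, because $H\in\Fca^{(m)}_{l-1}$ and $f_{(\gj,l-1)}=\EE^{(m)}_{l-1}f_{(\gj,l)}$.

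The right hand side of \eqref{eq:Merry_step} is therefore at most
\[
\pr{\frac{66}{p-1}}^{m-1}y^2\Big(2\,\E{g^p}+32\sum_l\E{v_l^p}\Big),
\]
and \eqref{eq:sumv} completes the induction.
\end{proof}

\begin{Proposition}\label{prop:localS}
In the setting of Theorem~\ref{thm:S}, let $s\geq1$ and $x^2=2e(66ms)^my^2$. Then for every event $B$,
\[
\PP\Big(\sum_{\gi}\norm{D_{\gi}}^2\ind{B[\gi]}>x^2,\ W\leq y\Big)\leq2m\,e^{-s}\,\PP(B).
\]
\end{Proposition}

\begin{proof}
Let $G_0$ be the event on the left hand side. We remove its points of low density in one direction at a time, as is done for Solyanik estimates in \citet{HP14}. For $k\in\intent{1,m}$, define
\[
\sigma_k=\inf\big\{l:\EE^{(k)}_l\ind B=1,\ \EE^{(k)}_l\ind{G_{k-1}}<e^{-s}\big\},\qquad G_k=G_{k-1}\cap\ens{\sigma_k=\infty}.
\]
Then $\PP(G_{k-1}\setminus G_k)\leq e^{-s}\PP(\sigma_k<\infty)\leq e^{-s}\PP(B)$. Hence
\begin{equation}\label{eq:Soly}
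\PP(G_0)\leq\PP(G_m)+m\,e^{-s}\,\PP(B).
\end{equation}
The event $B[\gi]$ belongs to $\Fca^{(k)}_{i_k}$, and on it $\EE^{(k)}_{i_k}\ind B=1$. Therefore
\[
\EE^{(k)}_{i_k}\ind{G_{k-1}\cap B[\gi]}\geq e^{-s}\ind{G_k\cap B[\gi]} .
\]
Using this for $k=1,\dots,m$ in turn, we find that $\EE_{\gi}\ind{G_0}\geq e^{-ms}$ on $G_m\cap B[\gi]$.

Let $g=\ind{G_0}$ and $p=1+1/(ms)$. The event $\ens{w_{\gi}>y}$ belongs to $\Fca_{\gi-\un}$ and is disjoint from $G_0$, so $\EE_{\gi-\un}g$ vanishes on it. Proposition~\ref{prop:Merry} thus applies. Since $(\EE_{\gi}g)^{p-1}\geq1/e$ on $G_m\cap B[\gi]$, we get
\[
\frac{x^2}e\PP(G_m)\leq\sum_{\gi}\E{g\norm{D_{\gi}}^2\pr{\EE_{\gi}g}^{p-1}}
=\sum_{\gi}\E{\norm{D_{\gi}}^2\pr{\EE_{\gi}g}^{p}}\leq(66ms)^my^2\,\PP(G_0).
\]
Thus $\PP(G_m)\leq\PP(G_0)/2$, and the result follows from \eqref{eq:Soly}.
\end{proof}

We now prove Theorem~\ref{thm:S}. Let $E$ be the event on the left hand side of \eqref{eq:thmS}, let $O=\ens{S>\lambda}$, and define $s$ by $x^2=2e(66ms)^my^2$. Since $E\subset O$, we may assume that $s\geq1$. The stopping times
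\[
T_k=\inf\Big\{l:\sum_{\gi:\,i_k\leq l}\norm{D_{\gi}}^2>\lambda^2\Big\}
\]
satisfy $\ens{T_k<\infty}=O$. Each slab $\ens{\gi:i_k<T_k}$ contributes at most $\lambda^2$ to $S^2$. Hence on $E\cap B[\gT]$,
\[
\sum_{\gi}\norm{D_{\gi}}^2\ind{B[\gi]}\geq\sum_{\gi\geq\gT}\norm{D_{\gi}}^2\geq S^2-m\lambda^2>x^2 .
\]
By Proposition~\ref{prop:localS}, $\PP(E\cap B[\gT])\leq2me^{-s}\PP(B)$ for every event $B$. We conclude by \eqref{eq:transfer}. \qed

\subsection{Proof of Theorem~\ref{thm:dyadic}}

(i) The first inequality is Theorem~\ref{thm:M} with $x=(\beta-2^m+1)\lambda$ and $y=2^{m/2}\eps\lambda$. For the second one, write $f_{\gi}=\sum_Kf_{\gi,K}$, where
\[
f_{\gi,K}=\prod_{k\in K}\pr{\Id-\EE^{(k)}_{i_k-1}}\prod_{k\notin K}\EE^{(k)}_{i_k-1}f_{\gi}.
\]
The term $f_{\gi,K}$ is the product of the sign $\prod_{k\in K}\xi^{(k)}_{i_k}$ and of an $\Fca_{\gi-\un}$-measurable vector. Its norm is at most $2^{\abs K}M$. We can thus take $w_{\gi}=\sum_K\norm{f_{\gi,K}}$, which gives $W\leq3^mM$. Now apply Theorem~\ref{thm:S} with $x^2=(\beta^2-m)\lambda^2$ and $y=3^m\eps\lambda$.

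\medskip
The examples are of the form $f_{\gn}=\EE_{\gn}F$, where $F$ is a sum of tensor products of centered functions of a sequence of signs $(\xi_u)$. The $k$-th factor is evaluated at the $k$-th copy of this sequence. The square function $S(F)$ is subadditive in $F$, and it is multiplicative on tensor products. Let $J_l=\ens{\xi_1=\dots=\xi_l=1}$, with $J_0=\Omega$. Let $J_l^m$ be the event that all $m$ copies lie in $J_l$, so that $\PP(J_l^m)=2^{-lm}$.

\medskip
(ii) Choose an integer $r\geq1$ such that $2^m(1-2^{-r})^m-1>\beta$. For $n\geq1$, let $N=n+r$ and
\[
\phi=\frac{1-2^{1-r}}n\sum_{u=1}^n\xi_u,\qquad\psi=\ind{J_{n+r}}-2^{-r}\ind{J_n},\qquad
F=(\phi-2\psi)^{\otimes m}-(-2\psi)^{\otimes m}.
\]
Outside $J_n$ we have $\psi=0$ and $\abs\phi\leq1$. On $J_n$ we have $\phi-2\psi=1-2\cdot\ind{J_{n+r}}$. Hence the first tensor power is bounded by one. The martingale of $\psi$ is zero up to time $n$ and vanishes outside $J_n$ afterwards. It follows that $\ens{M>1}\subset J_n^m$. On $J^m_{n+r}$,
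\[
\abs F=2^m(1-2^{-r})^m-1>\beta .
\]
Therefore $\PP(M>\beta)\geq2^{-rm}\PP(M>1)>0$.

The increment of the martingale of $\psi$ at time $n+j$ is bounded by $2^{j-r-1}$, so $S(\psi)\leq1$. Also $S(\phi)\leq n^{-1/2}$. After expansion, every term of $F$ contains at least one factor $\phi$. Hence $S(F)\leq3^mn^{-1/2}$, which is less than $\eps$ for large $n$.

\medskip
(iii) Let $N=n+1$ and
\[
\chi=n^{-1/2}\sum_{u=1}^n(-1)^u\xi_u\ind{J_{u-1}},\qquad h=\xi_{n+1}\ind{J_n},\qquad
F=\sum_{k=1}^mh^{\otimes(k-1)}\otimes\chi\otimes h^{\otimes(m-k)}.
\]
The martingale of $\chi$ is bounded by $2n^{-1/2}$, hence $M\leq2mn^{-1/2}$. Moreover $S(\chi)\leq1$, with equality on $J_n$. The differences of the $m$ terms of $F$ are carried by disjoint sets of indices, so
\[
S(F)^2=\sum_{k=1}^m\ind{J_n}^{\otimes(k-1)}\otimes S(\chi)^2\otimes\ind{J_n}^{\otimes(m-k)}.
\]
This equals $m$ on $J_n^m$. Outside $J_n^m$, at most one term is non-zero, and then $S(F)\leq1$.

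\medskip
(iv) For $F=(n^{-1}\sum_{u\leq n}\xi_u)^{\otimes m}$, we have $M=1$ and $S=n^{-m/2}$ on $J_n^m$. For $F=\chi^{\otimes m}$, we have $S=1$ and $M\leq2^mn^{-m/2}$ on $J_n^m$. Take $\lambda=1/(2\beta)$ and $\eps=2^{m+1}\beta n^{-m/2}$. In each case the relevant left hand side in (i) is at least $2^{-nm}$, and $n$ is a constant multiple of $\eps^{-2/m}$. \qed

\subsection{Proof of the results of Section~2}

\begin{proof}[Proof of Corollary~\ref{cor:U}]
Let $D_{\gi}=h_{\gi}(\xi^{\dec}_{\gi})$ for $\gi\in\inc^m_N$, and $D_{\gi}=0$ otherwise. On functions of $\xi^{\dec}_{\gi}$, the operator $\EE^{(k)}_{i_k-1}$ integrates out the $k$-th variable. Hence the $D_{\gi}$ are orthomartingale differences, $M=U^*$, and $\Sigma^2=\sum_K\E{V^2\mid\Gca_K}$, where $\Gca_K$ is generated by the sequences $\xi^{(k)}$, $k\in K$.

For $a>0$, the inequalities of Markov and Jensen give
\[
\PP\pr{\E{V^2\mid\Gca_K}>2a^2}\leq a^{-2}\E{(V^2-a^2)_+}=2\int_1^\infty u\,\PP(V>au)\,du .
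\]
Put $y'=c_m^{m/2}y$ and $a=2^{-(m+1)/2}y'$. A union bound over $K$ shows that
\[
\PP(\Sigma>y')\leq2^{m+1}\int_1^\infty u\,\PP(V>au)\,du .
\]
It remains to apply Theorem~\ref{thm:M} with $y'$ in place of $y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
Let $\beta=2^m$. Taking $x=\lambda$ and $y=\eps\lambda$ in Theorems~\ref{thm:M} and~\ref{thm:S}, we get
\begin{equation}\label{eq:XY}
\PP\pr{X>\beta\lambda,\ Y\leq\eps\lambda}\leq A\exp\pr{-c_m\eps^{-2/m}}\PP(X>\lambda).
\end{equation}
For \eqref{eq:Phi} we argue as in \citet{Bur73}. Choose $\eps\leq1$ such that $A\exp(-c_m\eps^{-2/m})\leq L^{-m}/2$, and let $X_n=\min\ens{X,n}$. By \eqref{eq:XY},
\[
\PP(X_n>\beta\lambda)\leq\tfrac12L^{-m}\PP(X_n>\lambda)+\PP\pr{\min\ens{X,Y}>\eps\lambda}.
\]
We integrate with respect to $d\Phi(\lambda)$ and use $\Phi(X_n)\leq L^m\Phi(X_n/\beta)$. This gives $\E{\Phi(X_n)}\leq2L^m\E{\Phi(\min\ens{X,Y}/\eps)}$. Letting $n\to\infty$ and using the doubling property, we obtain \eqref{eq:Phi}.

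Next, let $s>0$. We split the event $\ens{X\geq sY}$ according to the integer $j$ such that $2^j\beta<X\leq2^{j+1}\beta$. By \eqref{eq:XY} with $\lambda=2^j$ and $\eps=2\beta/s$,
\begin{align*}
\E{X^p\ind{\ens{X\geq sY}}}&\leq A(2\beta)^pe^{-c_m(s/(2\beta))^{2/m}}\sum_{j\in\mathbb Z}2^{jp}\PP(X>2^j)\\
&\leq\frac{A(2\beta)^p}{1-2^{-p}}\,e^{-c_m(s/(2\beta))^{2/m}}\E{X^p}.
\end{align*}
Take $b_m=c_m(2\beta)^{-2/m}/2$. Integrating this tail bound shows that the left hand side of \eqref{eq:ratio} is at most a constant times $\E{X^p}$. We conclude by \eqref{eq:Phi} with $\Phi(t)=t^p$.
\end{proof}

\appendix
\section{Two inequalities for martingales with one parameter}

In this appendix, $(\Gca_l)_{l=0}^N$ is a filtration and $\EE_l=\E{\,\cdot\mid\Gca_l}$. The first lemma is a localized form of an inequality of \citet{BT08}; see also \citet{FGL15}.

\begin{Lemma}\label{lem:exp}
Let $(d_l)_{l=1}^N$ be real square integrable martingale differences, and let $\rho$ be a stopping time such that $d_l=0$ on $\ens{l\leq\rho}$. Then for $t,z>0$,
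\[
\PP\Big(\sum_ld_l>tz,\ \sum_l\pr{d_l^2+\EE_{l-1}d_l^2}\leq z^2\Big)\leq e^{-t^2/2}\,\PP(\rho<\infty).
\]
\end{Lemma}

\begin{proof}
Let $\theta=t/z$. Since $e^{a-a^2/2}\leq1+a+a^2/2$ for all real $a$, the sequence
\[
Z_n=\exp\Big(\theta\sum_{l\leq n}d_l-\frac{\theta^2}2\sum_{l\leq n}\pr{d_l^2+\EE_{l-1}d_l^2}\Big)
\]
is a supermartingale with $Z_0=1$. As $Z_N=1$ on $\ens{\rho=\infty}$, we get $\E{Z_N\ind{\ens{\rho<\infty}}}\leq\PP(\rho<\infty)$. On the event in the statement, $\rho<\infty$ and $Z_N\geq e^{t^2/2}$.
\end{proof}

The second lemma is a summation by parts, in the manner of \citet{Mer85} and \citet{Rey25}.

\begin{Lemma}\label{lem:parts}
Let $(u_l)_{l=0}^N$ be a square integrable Hilbert-valued martingale with $u_0=0$. Let $(g_l)_{l=0}^N$ be a bounded non-negative martingale, and let $p\geq1$. Then
\begin{multline*}
\sum_{l=1}^N\E{\norm{u_l-u_{l-1}}^2g_l^p}\leq2\,\E{\norm{u_N}^2g_N^p}\\
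+\sum_{l=1}^N\E{\pr{14\norm{u_{l-1}}^2+2\norm{u_l}^2}\big(g_l^{p/2}-g_{l-1}^{p/2}\big)^2}.
\end{multline*}
\end{Lemma}

\begin{proof}
Fix $l$ and write $u=u_{l-1}$, $a=u_l-u$, $\gamma=g_l^{p/2}$ and $b=\gamma-g_{l-1}^{p/2}$. Then $g_l^p-g_{l-1}^p=2\gamma b-b^2$. Since $\EE_{l-1}g_l^p\geq g_{l-1}^p$ and $\EE_{l-1}a=0$,
\[
\E{\norm{u_l}^2g_l^p}-\E{\norm u^2g_{l-1}^p}\geq\E{\norm a^2\gamma^2+2\scal ua\pr{2\gamma b-b^2}}.
\]
We have $4\abs{\scal ua\gamma b}\leq\frac12\norm a^2\gamma^2+8\norm u^2b^2$ and $2\scal ua\leq\norm{u_l}^2-\norm u^2$. The right hand side is therefore at least
\[
\frac12\E{\norm a^2\gamma^2}-\E{\pr{7\norm u^2+\norm{u_l}^2}b^2}.
\]
Summing over $l$ gives the result.
\end{proof}

\end{document}
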